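# Lower Bounds for Parametric Cuts Near the Global Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** With two nonnegative criteria, the parametric global minimum cut function $f$ of an $n$-node graph has $O(n^3)$ facets, although it is the lower envelope of $s$–$t$ cut functions that can have exponentially many. We ask how many facets of an $s$–$t$ cut function can come within a fixed factor $\alpha$ of $f$. For every $\alpha>2$ we construct graphs with $\Omega(n^{\alpha+1/2})$ such facets. The worst case is $\Theta(n^2)$ for $1<\alpha<2$, $\Theta(n^3)$ for $2<\alpha<5/2$, and $\Omega(n^{7/2})$ for $\alpha>5/2$, so the threshold for a cubic bound is $5/2$. With three criteria the worst case is $\Theta(n^{\lfloor2\alpha\rfloor+1})$ whenever $\alpha>1$ and $2\alpha$ is not an integer. We also treat the bicriteria global problem when the negative costs in each criterion total at most $\beta$ times the minimum cut of its positive part. For fixed $\beta>0$ with $2\beta$ not an integer, its worst-case parametric complexity is $\Theta(n^{\lfloor2\beta\rfloor+2})$.

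## 1 Introduction

We study how the minimum cuts of a graph change as its edge costs vary linearly. Let $G=(V,E)$ be an undirected graph with $n$ nodes, parallel edges allowed, and let $c^1,\dots,c^k:E\to\mathbb R_+$ be *criteria*. A *cut* is a nonempty proper subset $C$ of $V$. Its cost is that of the edges it *crosses*, namely those with one end on each side. It is an *$s$–$t$ cut* if $s\in C$ and $t\notin C$. For $\mu$ in the simplex $S^k$ of convex multipliers, put $c_\mu=\sum_i\mu_ic^i$ and
$$f(\mu)=\min\{c_\mu(C):C\text{ a cut}\},\qquad f_{st}(\mu)=\min\{c_\mu(C):C\text{ an $s$–$t$ cut}\}.$$
Both functions are concave and piecewise linear. Their linear pieces are called *facets*, and the number of facets is the *parametric complexity*.

For $k=2$, Carstensen [5] shows that $f_{st}$ can have exponentially many facets, and Mulmuley [12] simplifies the construction. In contrast, Aissi, Mahjoub, McCormick and Queyranne [1] bound the parametric complexity of $f$ by $O(n^3)$. They also obtain polynomial bounds for more criteria and for criteria of either sign, provided that every parametric edge cost is positive (see also [2]). Karger [11] gives an upper bound of $O(n^{k+1})$ and a lower bound of $\Omega(n^{k/2})$ on the number of parametric minimum cuts. Beideman, Chandrasekaran and Xu [4] treat Pareto optimal cuts.

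The authors of [1] point out that this contrast is surprising, because $f=\min_t f_{st}$. Almost all the complexity of the functions $f_{st}$ must therefore lie above their envelope. We ask how far above it must lie.

Call a facet of $f_{st}$ *$\alpha$-close* if $0<f_{st}(\mu)\le\alpha f(\mu)$ at one of its points. Let $\Phi_k(n,\alpha)$ be the largest number of $\alpha$-close facets over all instances with $k$ criteria and at most $n$ nodes. This quantity also governs how far the positivity assumption of [1] can be relaxed, since an edge $st$ of negative cost pulls $f_{st}$ down into the envelope. Throughout, $k$ and $\alpha\ge1$ are constants.

For a single cost function, $O(n^{\lfloor2\alpha\rfloor})$ cuts are within a factor $\alpha$ of the minimum [10]. Cong and Xu [6] give the sharp bound for strict inequality. The interleaving argument of [11] extends to approximate cuts and yields $\Phi_k(n,\alpha)=O(n^{2\alpha+k-1})$. However, a large supply of cheap cuts need not produce many facets, and we know of no earlier lower bound on $\Phi_2$ whose exponent grows with $\alpha$.

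Our main result is such a bound. Together with a new upper bound, it gives the following.

| Range | $\Phi_2(n,\alpha)$ |
|---|---|
| $1<\alpha<2$ | $\Theta(n^2)$ |
| $2<\alpha<5/2$ | $\Theta(n^3)$ |
| $\alpha>5/2$ | $\Omega(n^{(\lceil2\alpha\rceil+1)/2})$ and $O(n^{\lfloor2\alpha\rfloor-1})$ |

Section 2 proves these bounds. Section 3 finds the exact exponents for three criteria and for global minimum cuts with negative costs, except at half-integer values of the ratio. We do not determine the exponent of $\Phi_2$ for $\alpha=1$, $\alpha=2$ or $\alpha\ge5/2$.

## 2 Close Facets for $k=2$

For two criteria we write $c_\mu=\mu c^1+(1-\mu)c^2$ with $\mu\in[0,1]$.

### 2.1 The Lower Bound

**Theorem 1.** *Let $p\ge2$ be an integer other than $3$, and let $\alpha>p/2$. There are graphs with at most $n$ nodes and two nonnegative criteria such that $0<f_{st}\le\alpha f$ on all of $[0,1]$ and $f_{st}$ has $\Omega(n^{p/2+1})$ facets. The costs can be taken to be integers bounded by a polynomial in $n$.*

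We make the minimum $s$–$t$ cut run through the states of a counter. Counting with complementary pairs of variables goes back to the exponential constructions of [5, 12]. Here the cut may cross only $p$ expensive edges, so the digits have a large radix and several of them share a path. Encoding an integer by the place where a path is cut is a device of Ishikawa [9].

Let $L\ge2$ and $D=\{0,\dots,L-1\}$. The graph $P_p$ consists of $p$ paths $s=v_{i,0},v_{i,1},\dots,v_{i,L}=t$ that share only their ends. For $y\in D^p$, let $C(y)=\{v_{i,a}:a\le y_i\}$. Every cut crosses at least two edges of $P_p$. Every $s$–$t$ cut crosses at least $p$, with equality exactly for the cuts $C(y)$.

A function on $D^p$ is *pairwise* if it is a sum of functions of one coordinate and of terms $-h(y_i)h'(y_j)$. It is *attractive* if all the factors $h,h'$ can be chosen nondecreasing.

**Lemma 1.** *For every pairwise function $g$ there are costs $w$ on the complete graph on the nodes of $P_p$ such that $w(C(y))-g(y)$ does not depend on $y$. If $g$ is attractive, then $w$ can be chosen nonnegative.*

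*Proof.* Let $\chi_v\in\{0,1\}$ indicate whether $v\in C(y)$. We have
$$h(y_i)=h(0)+\sum_{a=1}^{L-1}\bigl(h(a)-h(a-1)\bigr)\chi_{v_{i,a}}.$$
Thus $g$ is a quadratic polynomial in the $\chi_v$, and its quadratic coefficients are nonpositive in the attractive case.

Substitute $-2\chi_v\chi_{v'}=|\chi_v-\chi_{v'}|-\chi_v-\chi_{v'}$. The term $|\chi_v-\chi_{v'}|$ is the contribution of a unit edge $vv'$. Up to a constant, the linear terms are nonnegative multiples of $\chi_v$ or $1-\chi_v$. These are the contributions of unit edges $vt$ and $sv$. □

*Proof (of Theorem 1).* Take $L=B^2$ for an integer $B\ge2$, and let $q=p-2$, so that $q=0$ or $q\ge2$. The counter has $p$ digits, with radices
$$R_1=\dots=R_q=B,\qquad R_{p-1}=R_p=L.$$
Put $N_j=R_{j+1}\cdots R_p$ and $N=R_1\cdots R_p=L^{p/2+1}$. Each integer $\lambda\in[0,N-1]$ has a unique expansion $\lambda=\sum_jx_jN_j$ with $0\le x_j<R_j$.

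We read a vector $y\in D^p$ as a list of *registers* $u_j,d_j\in\{0,\dots,R_j-1\}$, defined by
$$y_1=Bu_1+d_q,\qquad y_i=Bd_{i-1}+u_i\quad(2\le i\le q),\qquad y_{p-1}=d_{p-1},\qquad y_p=u_p.$$
If $q=0$, only the last two equations apply. The *level* of $u_j$ and $d_j$ is $j$. There is no register $u_{p-1}$ or $d_p$. The *state* $y(x)$ is the vector whose registers are $u_j=x_j$ and $d_j=R_j-1-x_j$. The $N$ states are distinct.

For a register $z$, let $\pi_z=y_i$ if $z$ is the second of two registers in $y_i$, and let $\pi_z=z$ otherwise. Then:

- (a) $\pi_z$ is a nondecreasing function of one coordinate of $y$;
- (b) $\pi_z-z$ is zero or $B$ times a register of lower level.

Property (b) for $z=d_q$ is where we need $q\ne1$. A *monotone form* is a constant plus a nonnegative combination of the functions $\pi_z$.

*Claim 1.* Let $j\le p-1$, and let $\psi$ be an affine function of $x_1,\dots,x_j$ in which $x_{p-1}$ does not have a positive coefficient. Some monotone form $\Psi$ in the registers of level at most $j$ satisfies $\Psi(y(x))=\psi(x)$ for all $x$.

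*Proof.* We use induction on $j$, the case $j=0$ being trivial. Let $a$ be the coefficient of $x_j$. Take $z=u_j$ if $a>0$, and $z=d_j$ otherwise. This register exists. By (b), $\psi(x)-|a|\,\pi_z(y(x))$ is an affine function of $x_1,\dots,x_{j-1}$, to which the induction hypothesis applies. ■

For $1\le j\le p$ define
$$\theta_j(\lambda,x)=\frac{\lambda+\frac12-\sum_{i<j}x_iN_i}{N_j}-\frac12 .$$
If $x$ is the expansion of $\lambda$, then
$$|\theta_j(\lambda,x)-x_j|\le\frac12-\frac1{2N}.\tag{1}$$
We give each register $z$ of level $j$ a *target* $\phi_z(\lambda,y)$, equal to $\pm\lambda/N_j$ plus a monotone form in registers of lower level, such that
$$\phi_{u_j}(\lambda,y(x))=\theta_j(\lambda,x),\qquad \phi_{d_j}(\lambda,y(x))=R_j-1-\theta_j(\lambda,x).$$
Claim 1 supplies these forms, because $x_{p-1}$ occurs only in the target of $u_p$, where its coefficient is negative. Set
$$\ell_j(\lambda,y)=\sum_{z\text{ of level }j}\bigl(z^2-2\pi_z\,\phi_z(\lambda,y)\bigr),\qquad g_\lambda(y)=\sum_{j=1}^p\varepsilon^j\ell_j(\lambda,y).$$
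Here $\varepsilon=1/(4pNH)$, where $H$ is the least positive integer bounding every $|\ell_j|$ on $[0,N-1]\times D^p$. The function $g_\lambda$ is affine in $\lambda$, and it is attractive by (a).

*Claim 2.* If $x$ is the expansion of $\lambda$, then $y(x)$ is the unique minimizer of $g_\lambda$.

*Proof.* Let $y\ne y(x)$, and let $j$ be the lowest level at which their registers differ. Since $\ell_i$ involves only levels up to $i$, it has the same value at both vectors for $i<j$.

With the lower levels fixed, (b) shows that the term of $z$ in $\ell_j$ is $(z-\phi_z)^2$ plus a constant. By (1), the value of $z$ in $y(x)$ is within $\frac12-\frac1{2N}$ of $\phi_z$. Any other integer therefore increases this term by at least $1/N$. Hence
$$g_\lambda(y)-g_\lambda(y(x))\ge\varepsilon^j/N-2pH\varepsilon^{j+1}>0.\qquad ■$$

Apply Lemma 1 to $g_{N-1}$ and $g_0$, obtaining $w^1,w^2\ge0$, and let $W$ bound the total cost of each. Let $G$ be the complete graph with criteria $w^1,w^2$, together with the edges of $P_p$ at cost $M$ in both criteria. Choose the least integer $M>W$ with $pM+W\le2\alpha M$.

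For every $\mu$ we have $f(\mu)\ge2M$ and $f_{st}(\mu)\le pM+W\le\alpha f(\mu)$. An $s$–$t$ cut not of the form $C(y)$ costs at least $(p+1)M$, so it is never optimal. By Claim 2, $C(y(x))$ is the unique minimum $s$–$t$ cut at $\mu=\lambda/(N-1)$. Distinct cuts that are uniquely optimal somewhere define distinct facets. Thus $f_{st}$ has at least $L^{p/2+1}$ facets, while $G$ has $p(L-1)+2$ nodes.

For fixed $p$ and $\alpha$, all the numbers above are polynomially bounded in $L$, and all costs are multiples of $\varepsilon^p/(4N)$. Scaling makes them polynomially bounded integers. □

### 2.2 The Upper Bound

**Theorem 2.** *For every fixed $\alpha\ge1$, $\Phi_2(n,\alpha)=O(n^{\max\{2,\lfloor2\alpha\rfloor-1\}})$.*

Let $p=\lfloor2\alpha\rfloor$. A *quotient tree* is a tree $T$ whose nodes are the classes of a partition of $V$. We write $|T|$ for its number of edges. A cut *fits* $T$ if it is a union of classes and crosses at most $p$ edges of $T$.

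The following lemma builds on Karger's tree packing argument [10] and on his idea of treating each criterion separately [11]. We state it for general $k$, for use in Section 3.

**Lemma 2.** *Let $k\ge2$, and let $\mathcal A$ be the set of cuts $C$ with $0<c_\mu(C)\le\alpha f(\mu)$ for some $\mu\in S^k$. There are quotient trees $T$ with weights $\omega_T\ge0$ such that $\sum_T\omega_T|T|=O(n^{k-1})$ and every cut in $\mathcal A$ fits trees of total weight at least $1$. Consequently $|\mathcal A|=O(n^{p+k-2})$.*

*Proof.* Let $\operatorname{rk}$ be the rank function of the graphic matroid of $G$. For $w\in\mathbb R_+^E$ put
$$r(w)=\min_{F\subseteq E}\{\operatorname{rk}(F)+w(E\setminus F)\}.$$
By a theorem of Edmonds [7], $r(w)$ is the largest expected size of a random forest that contains each edge $e$ with probability at most $w(e)$.

The function $r$ is continuous, nondecreasing and at most $n-1$. It equals $n-1$ if every cut has $w$-cost at least $2$. Indeed, if $(V,F)$ has $\kappa\ge2$ components, then in this case $w(E\setminus F)\ge\kappa$.

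For $0\le w'\le w$ and $w''\ge0$ we have
$$r(w+w'')+r(w')\le r(w'+w'')+r(w).$$
To see this, take minimizers $F,F'$ for the two terms on the right, use $F\cup F'$ and $F\cap F'$ on the left, and apply the submodularity of $\operatorname{rk}$. Write $w_x=\sum_ix_ic^i$ and $r_i(\xi)=r(\xi c^i)$. Changing one coordinate at a time gives
$$r(w_x)-r(w_{x'})\le\sum_i\bigl(r_i(x_i)-r_i(x_i')\bigr)\qquad\text{for }0\le x'\le x.\tag{2}$$

Since $2\alpha<p+1$, we can fix $\varepsilon\in(0,\frac14)$ such that $A=2\alpha(1+\varepsilon)$ satisfies $\gamma:=1-\varepsilon-A/(p+1)>0$. Let
$$\Gamma=\{0\}\cup\{(1+\varepsilon)^j:j\in\mathbb Z\}.$$
For each $i$, group the numbers $\xi\in\Gamma$ by the value of $\lfloor kr_i(\xi)/\varepsilon\rfloor$. Each group contains $0$ or is bounded away from $0$, so it has a least element. These least elements form a set $\Gamma_i$ of size $O(n)$.

Let $\Lambda$ be the set of coordinatewise minimal points among those $x\in\prod_i\Gamma_i$ with $r(w_x)\ge n-1-\varepsilon$. For $x\in\Lambda$, let $\mathcal A_x$ be the set of cuts of $w_x$-cost at most $A$. Discard $x$ if this set is empty.

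The sets $\mathcal A_x$ cover $\mathcal A$. Given $C\in\mathcal A$ and its multiplier $\mu$, round the coordinates of $2\mu/f(\mu)$ up to $\Gamma$. At the resulting point $r$ equals $n-1$ and $C$ costs at most $A$. Now lower each coordinate to the least element of its group. By (2), $r$ drops by at most $\varepsilon$. Finally pass to a minimal point below this one. Neither of the last two steps increases the cost of $C$.

Partition $V$ into the classes of nodes that no cut of $\mathcal A_x$ separates, and let $m_x+1\ge2$ be the number of classes. At most $m_x$ cuts of $\mathcal A_x$ suffice to generate this partition, so the edges between classes have $w_x$-cost at most $Am_x$. Taking for $F$ the edges inside classes gives $r(w_x/(2A))\le n-1-m_x/2$. By (2),
$$\frac{m_x}4\le\frac{m_x}2-\varepsilon\le\sum_i\Delta_i(x_i),\qquad\text{where }\Delta_i(\xi)=r_i(\xi)-r_i\Bigl(\frac{\xi}{2A}\Bigr).$$
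The intervals $[\xi/(2A),\xi]$ with $\xi\in\Gamma$ cover each real number $O(1)$ times, so $\sum_{\xi\in\Gamma_i}\Delta_i(\xi)=O(n)$. Since $\Lambda$ is an antichain, only $O(n^{k-2})$ of its points share a given value of $x_i$. Therefore $\sum_{x\in\Lambda}m_x=O(n^{k-1})$.

For each $x\in\Lambda$, take a random forest attaining $r(w_x)$. It is a spanning tree with probability at least $1-\varepsilon$. In that event, contract the classes and keep a spanning tree $T$ of the result, so that $|T|=m_x$. By Markov's inequality, a given cut of $\mathcal A_x$ crosses more than $p$ forest edges with probability at most $A/(p+1)$. Hence, with probability at least $\gamma$, the tree $T$ exists and the cut fits it. Give each outcome its probability divided by $\gamma$ as its weight, and take all $x$ together.

Finally, $O(|T|^p)=O(n^{p-1}|T|)$ cuts fit a given $T$. Summing with the weights bounds $|\mathcal A|$. □

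For $k=2$ we can save a further factor of $n$. Eppstein [8] obtains a saving of a similar kind for parametric closures in partial orders of bounded width.

For each facet of $f_{st}$, choose an $s$–$t$ cut that is optimal throughout it, and call this family $\mathcal F$. Its members have distinct slopes $\sigma(X)=c^1(X)-c^2(X)$. We need a standard consequence of submodularity.

**Lemma 3.** *If $X,Y\in\mathcal F$ and $\sigma(X)>\sigma(Y)$, then $\sigma(X\cap Y)$ and $\sigma(X\cup Y)$ lie in $[\sigma(Y),\sigma(X)]$. In particular, no four members of $\mathcal F$ have all their pairwise intersections equal, or all their pairwise unions equal.*

*Proof.* The cuts $X$ and $Y$ are optimal at points $\mu<\mu'$, respectively. Let $Z$ be their intersection or union. Submodularity and the optimality of $X$ give $c_\mu(Z)\le c_\mu(Y)$. Since $c_{\mu'}(Z)\ge c_{\mu'}(Y)$, we get $\sigma(Z)\ge\sigma(Y)$. The other inequality is symmetric.

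For the last statement, apply this to the two cuts of largest slope and to the two of smallest slope. The resulting intervals are disjoint. □

*Proof (of Theorem 2).* The cut chosen for an $\alpha$-close facet belongs to $\mathcal A$, so Lemma 2 settles the case $p=2$. Let $p\ge3$. By the same lemma, it suffices to show that $O(|T|^{p-1})$ members of $\mathcal F$ fit a given quotient tree $T$. We need only count those that cross exactly $p$ tree edges.

Let $X$ be such a cut, and delete from $T$ the edges it crosses. Each deleted edge $e$ joins a component $X_e^{\rm in}$ contained in $X$ to a component $X_e^{\rm out}$ disjoint from $X$. Call $e$ *movable in $X$* if there are $Y,Y'\in\mathcal F$ such that
$$Y\subsetneq X\subsetneq Y',\qquad X\setminus Y\subseteq X_e^{\rm in},\qquad Y'\setminus X\subseteq X_e^{\rm out},$$
and $\sigma(X)$ lies between $\sigma(Y)$ and $\sigma(Y')$.

*Claim 3.* At most two edges are movable in $X$.

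*Proof.* Among three movable edges there are two, $e_1$ and $e_2$, for which $\sigma(Y_1')$ and $\sigma(Y_2')$ lie on the same side of $\sigma(X)$. Then $\sigma(Y_1)$ and $\sigma(Y_2)$ both lie on the other side.

Since $T$ is a tree, $e_1$ and $e_2$ do not join the same two components. If their components inside $X$ differ, then $Y_1\cup Y_2=X$. Otherwise their components outside $X$ differ, and $Y_1'\cap Y_2'=X$. Both cases contradict Lemma 3. ■

Root $T$ at the class of $t$, and let $T_e$ be the subtree below the edge $e$. For a set $Q$ of tree edges, let $Z_Q$ be the symmetric difference of the sets $T_e$ with $e\in Q$. This is the only union of classes that avoids $t$ and crosses exactly $Q$.

*Claim 4.* For each set $Q$ of $p-1$ tree edges, there are at most $24\cdot4^{p-1}$ edges $e\notin Q$ such that $Z_Q\triangle T_e$ belongs to $\mathcal F$ and $e$ is not movable in it.

*Proof.* Let $U$ be the set of ends of edges of $Q$. Group the edges in question by $T_e\cap U$, and suppose that some group has 25 members.

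If seven of its subtrees are pairwise disjoint, they all avoid $U$. Each then lies wholly inside or wholly outside $Z_Q$, and four lie on the same side. For the four corresponding cuts, either all pairwise unions or all pairwise intersections equal $Z_Q$. This contradicts Lemma 3.

Any two of the subtrees are nested or disjoint, so Dilworth's theorem gives five nested ones. Any sequence of five distinct numbers has a monotone subsequence of length three. We thus obtain $T_{e'}\subsetneq T_e\subsetneq T_{e''}$ whose cuts have monotone slopes. Put $X=Z_Q\triangle T_e$.

The sets $T_e\setminus T_{e'}$ and $T_{e''}\setminus T_e$ are connected, avoid $U$, and contain opposite ends of $e$. One therefore lies in $X_e^{\rm in}$ and the other in $X_e^{\rm out}$. They are exactly the symmetric differences between $X$ and the other two cuts. Hence $e$ is movable in $X$, a contradiction. ■

Since $p\ge3$, Claim 3 shows that every cut under consideration has an edge that is not movable. By Claim 4 there are at most $24\cdot4^{p-1}\binom{|T|}{p-1}$ such cuts. □

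**Corollary 1.** *We have $\Phi_2(n,\alpha)=\Theta(n^2)$ for $1<\alpha<2$, and $\Phi_2(n,\alpha)=\Theta(n^3)$ for $2<\alpha<5/2$. For every $\alpha>2$, $\Phi_2(n,\alpha)=\Omega(n^{(\lceil2\alpha\rceil+1)/2})$.*

*Proof.* Combine Theorem 2 with Theorem 1, taking $p=2$ for $\alpha<2$ and $p=\lceil2\alpha\rceil-1\ge4$ for $\alpha>2$. □

## 3 Extensions

### 3.1 Three Criteria

With three criteria, the saving in Theorem 2 disappears and the count in Lemma 2 is attained.

**Theorem 3.** *If $\alpha>1$ is fixed and $2\alpha$ is not an integer, then $\Phi_3(n,\alpha)=\Theta(n^{\lfloor2\alpha\rfloor+1})$.*

Allman, Lo and McCormick [3] show that two parameters can make every $s$–$t$ cut of a network optimal. The first half of our construction is an analogue for the cuts $C(y)$. The second half repeats it at $L$ different scales.

*Proof.* Lemma 2 gives the upper bound. For the lower bound, let $p=\lfloor2\alpha\rfloor$ and $\eta=1/(4p^2L)$. For $y\in D^p$ and real parameters $\xi,\zeta$, define
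$$\phi_i=\eta^{-i}\Bigl(\xi-i\zeta+\sum_{j<i}(i-j-1)\eta^jy_j\Bigr),\qquad g_{\xi,\zeta}(y)=\sum_{i=1}^p\varepsilon^i\bigl(y_i^2-2y_i\phi_i\bigr).$$
With each $x\in D^p$ having $x_1\ge1$, associate the parameters
$$\xi_x=\sum_j(j+1)\eta^jx_j,\qquad \zeta_x=\sum_j\eta^jx_j .$$
Both lie in $[\eta,1]$. At these parameters, if $y_j=x_j$ for all $j<i$, then
$$\phi_i=x_i+\sum_{j>i}(j+1-i)\eta^{j-i}x_j\in\bigl[x_i,x_i+\tfrac14\bigr].$$
Compare $x$ with any $y\neq x$ at the first coordinate where they differ, as in Claim 2. For small enough $\varepsilon>0$, this shows that each such $x$ is the unique minimizer of $g_{\xi_x,\zeta_x}$.

Write $g_{\xi,\zeta}=g^1+\xi g^2+\zeta g^3$. Then $g^1$ is attractive, $g^2$ is linear with negative coefficients, and $g^3$ is linear with positive coefficients. Choose $M>3$ with $pM+3\le2\alpha M$, and put $K=(p+1)M/\eta$.

Add a further path, numbered $0$, with coordinate $y_0\in D$. The functions
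$$g^1(y),\qquad K^{y_0}g^2(y),\qquad K^{-y_0}g^3(y)$$
are attractive on $D^{p+1}$. Let $w^1,w^2,w^3\ge0$ be the costs that Lemma 1 gives for them. The graph $G$ consists of:

- the complete graph, with criteria $(\delta w^1,\delta w^2,\delta w^3)$;
- paths $1,\dots,p$, with criteria $(M,0,0)$ on each edge;
- path $0$, with criteria $(0,K^a,K^{-a})$ on its edge $e_a=v_{0,a}v_{0,a+1}$.

For $a\in D$ and $x$ as above, consider the multiplier $(1,K^{-a}\xi_x,K^a\zeta_x)$. Scaling it into $S^3$ changes neither the optimal cuts nor the ratio $f_{st}/f$. Choose $\delta>0$ so that the complete graph has total cost at most $1$ at each of these finitely many multipliers.

At such a multiplier, $e_a$ costs at most $2$, and every other edge of path $0$ costs at least $K\eta=(p+1)M$. The cuts $C(a,y)$ therefore cost at most $pM+3$, and all other $s$–$t$ cuts cost at least $(p+1)M$. The cost of $C(a,y)$ is $\delta g_{\xi_x,\zeta_x}(y)$ plus a term independent of $y$. So $C(a,x)$ is the unique minimum $s$–$t$ cut.

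Moreover, every cut costs at least $2M$. Either it crosses two edges of paths $1,\dots,p$, or it crosses two edges of path $0$, one of which is not $e_a$. Thus $0<f_{st}\le\alpha f$ at this multiplier. We obtain $(L-1)L^p$ distinct $\alpha$-close facets on $(p+1)(L-1)+2$ nodes. □

### 3.2 Negative Costs

We return to the global function $f$ with $k=2$, and now allow $c^1,c^2:E\to\mathbb R$. Write $c^i=a^i-b^i$, where $a^i$ and $b^i$ are the positive and negative parts. Call the instance *$\beta$-negative* if, for $i=1,2$, the minimum cut value $\kappa_i$ under $a^i$ is positive and $b^i(E)\le\beta\kappa_i$. After its parameter interval is rescaled to $[0,1]$, a connected instance of [1, Theorem 2] is $0$-negative.

**Theorem 4.** *Fix $\beta>0$.*

1. *Every $\beta$-negative instance has parametric complexity $O(n^{\lfloor2\beta\rfloor+2})$. This bound is attained if $2\beta$ is not an integer.*
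2. *If only one edge has a negative cost, the bound improves to $O(n^{\max\{2,\lfloor2\beta\rfloor+1\}})$. For every integer $p\ne3$ with $2\le p<2\beta+2$, there are such instances with parametric complexity $\Omega(n^{p/2+1})$.*

*In all the examples, every cut has positive cost on all of $[0,1]$.*

*Proof.* Let $f^+$ and $f^+_{st}$ be the parametric functions for $a^1,a^2$. We have $f^+(\mu)\ge\mu\kappa_1+(1-\mu)\kappa_2>0$, and hence $b_\mu(E)\le\beta f^+(\mu)$. A cut $C$ that is optimal for $c_\mu$ therefore satisfies
$$0<a_\mu(C)\le f(\mu)+b_\mu(E)\le(1+\beta)f^+(\mu).\tag{3}$$
Lemma 2 with $\alpha=1+\beta$ gives the first upper bound.

Suppose that $st$ is the only negative edge. For each facet of $f$, choose a cut that is optimal throughout it. If the cut separates $s$ from $t$, then $f=f^+_{st}-b_\mu(st)$ on the facet. By (3), such facets correspond to distinct $(1+\beta)$-close facets of $f^+_{st}$, and Theorem 2 bounds their number. Each remaining cut is a minimum cut of positive cost, for some $a_\mu$, in the graph with $s$ and $t$ merged. Lemma 2 with $\alpha=1$ shows that there are $O(n^2)$ of these.

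For the examples, let $p$ be an integer with $2\le p<2\beta+2$, and choose $0<\gamma<\min\{1,2\beta+2-p\}$. Take any pairwise function $g_\lambda$ on $D^p$ that is affine in $\lambda\in[0,N-1]$. As in Theorem 1, represent $g_{N-1}$ and $g_0$ by Lemma 1, and add the edges of $P_p$ at cost $M$. Add also an edge $st$ of cost $-(p-2+\gamma)M$ in both criteria.

Up to errors bounded independently of $M$, the cuts $C(y)$ and their complements cost $(2-\gamma)M$, and all other cuts cost at least $2M$. For large $M$, all cuts therefore have positive cost, and the global minimum cuts correspond to the minimizers of $g_\lambda$. Also $\kappa_i\ge2M$ and, for large $M$, $b^i(E)\le2\beta M$. So the instance is $\beta$-negative.

For part 2, use the function $g_\lambda$ of Theorem 1. It is attractive, so $st$ is the only negative edge. For part 1, take $p=\lfloor2\beta\rfloor+2$, $N=L^p$ and
$$g_\lambda(y)=\nu(y)^2-2\lambda\nu(y),\qquad \nu(y)=\sum_{i=1}^pL^{i-1}y_i .$$
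This function is pairwise, and each of the $L^p$ vectors $y$ is its unique minimizer at $\lambda=\nu(y)$. □

In particular, positive cut costs cannot replace positive edge costs in [1, Theorem 2], even when only one edge is negative. With one negative edge, the cubic bound holds for $\beta<3/2$, is tight for $1<\beta<3/2$, and fails for every $\beta>3/2$.
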